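\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\lev}{\operatorname{lev}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The covering property of the lifting region\\ is algebraically universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

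\begin{document}
\maketitle

\begin{abstract}
A maximal lattice-free polytope has the covering property exactly when its
cut-generating function has a unique minimal lifting. We show that, when the
dimension may grow, this property encodes polynomial equations. From any system
of integer polynomials whose real zeros lie in $[-1,1]^k$ we compute a rational
lattice-free polytope $Q$. The space of covering polytopes that contain $Q$
retracts onto a copy of the zero set, through maps that preserve fields of
definition. It follows that some covering polytopes are not limits of rational
covering polytopes, and that every real algebraic number is needed to describe
one of them. Affine maps, coproducts and limits cannot produce all covering
polytopes from those of bounded dimension, even if all rational ones are added.
Deciding whether a given valid inequality is dominated by the cut of a minimal
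function with a unique minimal lifting is hard for the existential theory of the
reals.
\end{abstract}

\section{Introduction}

\paragraph{Cut-generating pairs.} Let $f\in\R^N\setminus\Z^N$ and $S=\Z^N-f$.
Relaxing $N$ rows of a simplex tableau leads to the set
\[
X_S(R,P)=\{(s,y)\in\R^k_+\times\Z^l_+ : Rs+Py\in S\},
\]
where $R$ and $P$ are matrices with columns $r_i$ and $p_j$. Two functions
$\psi,\pi:\R^N\to\R$ form a \emph{cut-generating pair} if
$\sum_i\psi(r_i)s_i+\sum_j\pi(p_j)y_j\ge1$ holds on $X_S(R,P)$ for all $R$ and
$P$. In that case $\pi$ is a \emph{lifting} of $\psi$.

The best choices of $\psi$ come from geometry. A full-dimensional closed convex
set is \emph{lattice-free} if its interior misses $\Z^N$. Every maximal
lattice-free set $B$ is a polyhedron with at most $2^N$ facets. If
$f\in\intr(B)$ and $B-f=\{r:a_i\cdot r\le1\ \forall i\}$, then
$\psi(r)=\max_i a_i\cdot r$ is a minimal cut-generating function for the
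continuous variables, and all minimal functions arise in this way. We refer to
the survey \cite{BCD} and to \cite{AB} for these facts.

\paragraph{Unique minimal liftings.} Basu, Camp\^elo, Conforti, Cornu\'ejols and
Zambelli \cite{BCCCZ} determined the set on which every minimal lifting agrees
with $\psi$. This \emph{lifting region} is the union of spindles
\begin{equation}\label{eq:region}
R_\psi=\bigcup_{s\in S}\{r:\psi(r)+\psi(s-r)\le1\}.
\end{equation}
They also proved that $\psi$ has a unique minimal lifting if and only if
$R_\psi+\Z^N=\R^N$. This is the \emph{covering property}. When it holds, the
minimal lifting has the formula $\pi(r)=\min_{w\in\Z^N}\psi(r+w)$. The property
does not depend on the choice of $f\in\intr(B)$ \cite{BCK,AB,BP}. A maximal
lattice-free polytope that has it will be called a \emph{covering polytope}.

\paragraph{Describing the covering polytopes.} Basu and Paat \cite{BP} pose the
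description of the sets with the covering property as one of the two main
questions of the lifting approach. Dey and Wolsey \cite{DW} treated the plane.
Simplices with one lattice point in the relative interior of each facet were
settled in \cite{BCK,AB}. In general dimension the known method is constructive.
One starts from a base set of examples and applies three operations that
preserve the property: affine maps, coproducts and limits \cite{AB,BP}. The
generalized cross-polyhedra of Basu and Sankaranarayanan \cite{BS} are built in
this way.

Among the polytopes of each of these families, the rational ones are dense. The
same is true of all maximal lattice-free polytopes, because each facet can be
tilted on its own while it keeps its lattice points, and this is a rational
linear condition. One may therefore hope that covering polytopes are also
governed by linear conditions, and that a rich enough base set generates all of
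them. We show that both hopes fail.

\paragraph{Statement of Results.} For a polytope $Q\subseteq\R^N$, let $\cC(Q)$
be the set of covering polytopes that contain $Q$, with the Hausdorff metric.

\begin{theorem}[Universality Theorem]\label{thm:main}
Let $F_1,\dots,F_r\in\Z[x_1,\dots,x_k]$, and suppose that their set $Z$ of common
real zeros lies in $[-1,1]^k$. In time polynomial in the encoding length and the
degrees, one can compute $N$ and at most $2N$ points of $\Q^N$ whose convex hull
$Q$ has the following properties. It is full-dimensional, it contains no integer
point, and all maximal lattice-free sets containing it are polytopes. Moreover,
there are continuous maps
\[
\iota:Z\to\cC(Q),\qquad \rho:\cC(Q)\to Z,\qquad \rho\circ\iota=\mathrm{id}_Z,
\]
such that $Q\subseteq\intr(\iota(x))$ for all $x\in Z$, and for every subfield
$\F\subseteq\R$:
\begin{itemize}
\item[(i)] if $x\in Z\cap\F^k$, then the vertices of $\iota(x)$ lie in $\F^N$;
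\item[(ii)] if each facet of $B\in\cC(Q)$ has a normal vector in $\F^N$, then
$\rho(B)\in\F^k$.
\end{itemize}
In particular, $\cC(Q)$ is empty if and only if $Z$ is empty.
\end{theorem}

Nothing is assumed about the number of facets or the combinatorial type of the
members of $\cC(Q)$. We draw three consequences in Section~\ref{s:app}.

\begin{enumerate}
\item For every real algebraic number $\alpha$ there is a covering polytope $B$
such that $\alpha$ is needed to write down the facet normals of every covering
polytope near $B$ (Corollary~\ref{cor:irr}). So rational covering polytopes are
not dense once the dimension is large enough.

\item Fix $d$. Take as base set all covering polytopes of dimension at most $d$,
together with the rational covering polytopes of all dimensions. Some covering
polytope cannot be reached from this base set by affine maps, coproducts and
limits (Corollary~\ref{cor:base}).

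\item Given a rational valid inequality for the continuous variables, it is
$\exists\R$-hard to decide whether it is dominated by the cut of a minimal
function with a unique minimal lifting. Here the number of rows is part of the
input (Corollary~\ref{cor:hard}).
\end{enumerate}

For cutting planes this means that a rational inequality, valid for a rational
tableau, may be obtainable from a function with a unique minimal lifting but from
no such function with rational coefficients. The dimension $N$ in our proof is
polynomial but very large. We do not determine the first dimension in which
irrationality occurs, nor the complexity of testing a given polytope for the
covering property. A short final remark settles Question~6.1 of \cite{BP} on the
possible numbers of facets.

The proof starts with a crosspolytope, obtained by attaching intervals to a
quadrilateral at arbitrary points $\kappa_j$. These points can be moved freely.
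In Section~\ref{s:build} we erect an iterated pyramid over the crosspolytope,
with a lattice that records a list of collinear triples among the $\kappa_j$, and
we prove that it is a covering polytope. In Section~\ref{s:rigid} we prove that
the triples stay collinear in every nearby covering polytope.
Section~\ref{s:encode} expresses polynomial equations by collinearities.

That last step is classical. It uses von Staudt's constructions, as do Mn\"ev's
universality theorem \cite{Mnev} and its versions for polytopes \cite{RG}, and a
rescaling to small ranges of the kind used in \cite{AAM}. Pyramids appear in
lifting theory in \cite{AB,BCCCZ,BDP}. Our completion of a structure by a
reflected copy of itself is modeled on the theorem of Rosales and
Garc\'ia-S\'anchez that every numerical semigroup is one half of a symmetric one
\cite{RGS}.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the maximum norm or the associated operator norm, and
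$\one$ is the all-ones vector.

\paragraph{The covering property in terms of cones.} Let $W$ be a real vector
space of dimension $N+1$ with a nonzero linear functional $\hat h$. Let $L$ be a
lattice that spans $\ker\hat h$, and let $S$ be a translate of $L$ on which
$\hat h>0$. A point of $S$ and a basis of $L$ identify $(\aff(S),S)$ with
$(\R^N,\Z^N)$. The next lemma is a geometric form of the symmetry condition of
Gomory and Johnson \cite{GJ}; compare \cite{BCCCZ}.

\begin{lemma}\label{lem:cone}
Let $C\subseteq W$ be a full-dimensional polyhedral cone with $\hat h>0$ on
$C\setminus\{0\}$. Then $B=C\cap\aff(S)$ is a covering polytope if and only if
\begin{equation}\label{eq:cone}
S\cap\intr(C)=\emptyset\qquad\text{and}\qquad W=(L+C)\cup(S-C).
\end{equation}
\end{lemma}

\begin{proof}
The first condition says that $B$ is lattice-free, so we assume it. Take $f$ in
the relative interior of $B$, and let $\psi(r)=\max_i a_i\cdot r$ be the gauge of
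$B-f$ on $\ker\hat h$. Then $C=\{r+\mu f:\mu\ge\psi(r)\}$. The point $r+\mu f$
lies in $L+C$ exactly when $\mu\ge\min_{\nu\in L}\psi(r-\nu)$. It lies in $S-C$
exactly when $\mu\le1-\min_{s\in S-f}\psi(s-r)$. So the second condition says
that
\[
\min_{\nu\in L}\psi(r-\nu)+\min_{s\in S-f}\psi(s-r)\le1\qquad\text{for all }r.
\]
By \eqref{eq:region}, this is the statement $R_\psi+L=\ker\hat h$.

It remains to see that \eqref{eq:cone} implies maximality. Let $r$ be a short
vector that points from $f$ to the relative interior of facet $j$. The first
minimum is attained at $\nu=0$, so $\psi(r)+\psi(s-r)\le1$ for some $s\in S-f$.
For $i\ne j$ we have $a_i\cdot r<\psi(r)$ and hence $a_i\cdot s<1$. Thus $f+s$ is
a lattice point in the relative interior of facet $j$. As $j$ was arbitrary, $B$
is maximal.
\end{proof}

\paragraph{Crosspolytopes.} Let $V=\R^{n+1}$ have basis $e_0,\dots,e_n$. Let $h$
be the coordinate along $e_0$, and let $\Lambda=\Z e_1+\dots+\Z e_n$. We choose
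\emph{centers}
\[
\kappa_1=\kappa_2=e_0,\qquad \kappa_j=e_0+\alpha_je_1+\beta_je_2
\quad\text{with }|\alpha_j|+|\beta_j|\le\tfrac12\quad(3\le j\le n),
\]
and put $K=\cone\{\kappa_i\pm e_i:1\le i\le n\}$. This is the cone over a
crosspolytope. For $\epsilon\in\{\pm1\}^n$, define the linear functional
$a_\epsilon$ by $a_\epsilon(e_0)=1$ and $a_\epsilon(\kappa_i+\epsilon_ie_i)=0$
for all $i$. Then $a_\epsilon(\kappa_i)\in[\frac12,\frac32]$, and
\begin{equation}\label{eq:a}
a_\epsilon\Big(\sum_{i=1}^n(\zeta_i\kappa_i+x_ie_i)\Big)
=\sum_{i=1}^n a_\epsilon(\kappa_i)\,(\zeta_i-\epsilon_ix_i).
\end{equation}
Put $\tau=\min_\epsilon a_\epsilon$. The average of the $a_\epsilon$ is $h$, so
$\tau\le h$.

Given functions $\phi_1,\dots,\phi_n:\R\to\R$, define
\[
\sigma(x)=\sum_{i=1}^n\big(\phi_i(x_i)\kappa_i+x_ie_i\big)\qquad(x\in\R^n).
\]
Every $z\in V$ can be written uniquely as $\sigma(x)+\mu e_0$: solve first for
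$x_3,\dots,x_n$, then for $x_1,x_2$, and then for $\mu$. With $\phi_i=|\cdot|$,
formula \eqref{eq:a} gives $\tau(z)=\mu$. Hence $K=\{z:\tau(z)\ge0\}$. Each
$a_\epsilon$ defines a facet, since no other vanishes at
$\sum_i(\kappa_i+\epsilon_ie_i)$.

\paragraph{Zigzag surfaces.} We use two kinds of surfaces $\sigma(\R^n)$. For
$\Sigma_0$, all $\phi_i$ equal $\dist(\cdot,\Z)$. For $\Sigma_{j,\eta}$, where
$j\ge3$ and $|\eta|\le\frac14$, we replace $\phi_j$ by
\[
\phi_j=\min\{\dist(\cdot,\Z),\ \eta+\dist(\cdot,\tfrac12+\Z)\}.
\]
This function has local minima on $\frac12\Z$ and local maxima on
$\pm(\frac14+\frac\eta2)+\Z$. In both cases all slopes are $\pm1$, consecutive
breakpoints are at least $\frac18$ apart, and the surface is invariant under
$\Lambda$.

The point $\sigma(x)$ is a \emph{valley} if each $x_i$ is a local minimum of
$\phi_i$, and a \emph{peak} if each $x_i$ is a local maximum. The valleys of
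$\Sigma_0$ form $\Lambda$, and its peaks form one coset of $\Lambda$. The valleys
of $\Sigma_{j,\eta}$ form $\Lambda\cup(\eta\kappa_j+\frac12e_j+\Lambda)$, and its
peaks form two cosets. We say that $\sigma(x)$ is \emph{below} $\sigma(x')$, and
$\sigma(x')$ is \emph{above} $\sigma(x)$, if
$\phi_i(x_i')-\phi_i(x_i)=|x_i'-x_i|$ for all $i$. We call $\sigma(x)$
\emph{tame} if each $x_i$ is a breakpoint of $\phi_i$ or has distance at least
$\frac1{16}$ from all breakpoints.

\begin{lemma}\label{lem:zigzag}
Let $\Sigma$ be one of these surfaces, and let $z,z'\in\Sigma$.
\begin{itemize}
\item[(i)] Each point of $V$ lies in $u+K$ for a valley $u$, or in $c-K$ for a
peak $c$.
\item[(ii)] $\tau(z'-z)\le0$.
\item[(iii)] Suppose that one of $z,z'$ is a valley or a peak and the other is
tame. If $z$ is not below $z'$, then $\tau(z'-z)\le-\frac1{16}$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $\sigma(x)$ has a valley $u$ below it and a peak $c$ above it. Then
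$\sigma(x)-u$ and $c-\sigma(x)$ are nonnegative combinations of the vectors
$\kappa_i\pm e_i$. Since $e_0\in K$, the point $\sigma(x)+\mu e_0$ lies in $u+K$
or in $c-K$, according to the sign of $\mu$. This proves (i).

Let $z=\sigma(x)$ and $z'=\sigma(x')$. Let $d_i$ be the total length of the
stretches on which $\phi_i$ descends as we walk from $x_i$ to $x_i'$. Then
$\phi_i(x_i')-\phi_i(x_i)-|x_i'-x_i|=-2d_i$. Taking for $\epsilon$ the signs of
$x'-x$ in \eqref{eq:a}, we get $\tau(z'-z)\le-\sum_id_i$. This proves (ii). In
(iii) some $d_i$ is positive, and every maximal descending stretch has length at
least $\frac1{16}$.
\end{proof}

Parts (i) and (ii) also hold for translates of $\Sigma$. They hold as well for a
reflected surface $q-\Sigma$, whose valleys are by definition the points $q-c$
and whose peaks are the points $q-u$.

\section{Generation of covering polytopes from collinear triples}\label{s:build}

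The input to our construction is a choice of centers and a list of $T\ge1$
\emph{relations}. Relation $t$ consists of three indices
$j_{t1},j_{t2},j_{t3}\in\{3,\dots,n\}$, not necessarily distinct, and three
numbers $\eta_{t1},\eta_{t2},\eta_{t3}\in[-\frac14,\frac14]$ with
$\eta_{t1}\ge\frac1{40}$. Its \emph{defect} is
\[
D_t=\eta_{t1}\kappa_{j_{t1}}+\eta_{t2}\kappa_{j_{t2}}+\eta_{t3}\kappa_{j_{t3}},
\qquad\text{and we put}\quad\Delta=\max_t\|D_t\|.
\]
If $D_t=0$, the three centers are collinear. We allow nonzero defects because the
polytope $Q$ has to be built without knowing a solution of the equations.

We shall define a finite set $I$, of size polynomial in $T$, and put
\[
W=V\times\R^I,\qquad C=K\times\R^I_+,\qquad
\hat\tau(z,y)=\min\{\tau(z),\ \min_{i\in I}y_i\},\qquad N=n+|I|.
\]
The functional $\hat h$, the lattice $L$ and its translate $S$ are given in
\eqref{eq:LS} below.

\begin{theorem}\label{thm:build}
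We have $\hat\tau(s)\le\Delta$ for all $s\in S$. If $\Delta=0$, then
$C\cap\aff(S)$ is a covering polytope.
\end{theorem}

\paragraph{One octahedron for each relation.} Consider the digraph on $\Z/6\Z$
with arcs $v\to v+1$ and $v\to v+2$. Its underlying graph is that of the
octahedron. Take one copy for each relation, and let $A$ be the set of all arcs.
Label the six nodes of copy $t$ by the pairs $(l,\theta)$ with $l\in\{1,2,3\}$
and $\theta=\pm1$. For the node $v=(l,\theta)$ of copy $t$, put
\[
j_v=j_{tl},\qquad\eta_v=\eta_{tl},\qquad\theta_v=\theta,\qquad
b_v=\eta_v\kappa_{j_v}+\tfrac12\theta_ve_{j_v}.
\]
Then $b_v$ is a valley of $\Sigma_{j_v,\eta_v}$, and the six vectors $b_v$ of
copy $t$ add up to $2D_t$.

A \emph{monomial} is a nonnegative integer vector, and its \emph{degree} is the
sum of its entries. Let $m_v^+,m_v^-\in\Z^A$ be the incidence vectors of the two
arcs leaving $v$ and of the two arcs entering $v$. Each of these monomials
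determines $v$. The vectors $m_v^+-m_v^-$ add up to zero over each copy. This
identity is what will keep the triple collinear.

\begin{lemma}\label{lem:group}
There are an abelian group $G$ of order $(6T^2)^{17}$, a homomorphism
$g:\Z^A\to G$ and an element $g_*\in G\setminus2G$ such that:
\begin{itemize}
\item[(i)] two distinct monomials of degree at most $2$ have the same image if
and only if they are $m_v^+$ and $m_v^-$ for some node $v$;
\item[(ii)] no monomial of degree at most $4$ has image $g_*$.
\end{itemize}
\end{lemma}

\begin{proof}
For one octahedron, let $\gamma:\Z^{12}\to\Z^7$ record the signed sums along the
seven fundamental cycles of a spanning tree. Its kernel consists of the vectors
$\sum_v\pi_v(m_v^+-m_v^-)$ with $\pi\in\Z^6$. The $1$-norm of such a vector is
the sum of the sizes of the cuts defined by the sets $\{v:\pi_v>i\}$, $i\in\Z$.
A nontrivial cut of the octahedron has $4$ edges if it separates a single node,
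and at least $6$ edges otherwise. So the only nonzero kernel vectors of $1$-norm
at most $4$ are $\pm(m_v^+-m_v^-)$.

Send the arc $e$ of copy $t$ to $(1,t,t^2,\gamma(e),t\gamma(e))\in\Z^{17}$. For a
monomial of degree at most $2$, the first three coordinates of its image
determine how many of its arcs lie in each copy. The other coordinates then
determine the value of $\gamma$ on its part in each copy. So (i) holds in
$\Z^{17}$. Two such images differ by at most $4T^2$ in each coordinate, so (i)
still holds in $G=(\Z/6T^2\Z)^{17}$. Take $g_*=(5,0,\dots,0)$.
\end{proof}

We call $g(m)$ the \emph{class} of $m$. A monomial in $\Z^A$ of degree at most
$2$ is \emph{small}, and so is its class. The pairs $\{\bar g,g_*-\bar g\}$
partition $G$ into two-element sets, and no pair consists of two small classes.
Choose $G^+\subseteq G$ so that it contains all small classes and exactly one
element of each pair.

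\paragraph{One surface for each class.} We attach a vector $\ell_i\in V$ to every
index $i$, and write $\ell(y)=\sum_iy_i\ell_i$. Let $H=c_0n$, where $c_0\ge100$
is an absolute integer constant chosen below, and let $q=18He_0$.

The image of the incidence matrix of a connected digraph consists of all vectors
with sum zero. We can therefore choose the vectors $\ell_e$, $e\in A$, so that
\begin{equation}\label{eq:step}
\ell(m_v^+)-\ell(m_v^-)=b_v-\tfrac13D_t\qquad\text{for each node $v$ of copy $t$}.
\end{equation}
We take the solution given by a fixed rational linear formula in the six
right-hand sides, and then add $4He_0$ to each $\ell_e$. This preserves
\eqref{eq:step}.

Each class $\bar g\in G^+$ receives a surface $\Sigma(\bar g)$ and a
\emph{level} $\lev(\bar g)$:
\[
\begin{array}{lll}
\text{small monomials of class $\bar g$}\quad&\Sigma(\bar g)&\lev(\bar g)\\ \hline
m_v^+\text{ and }m_v^-&\ell(m_v^-)+\Sigma_{j_v,\eta_v}\quad&8\\
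\text{exactly one, }m&\ell(m)+\Sigma_0&4\deg(m)\\
\text{none}&9He_0+\Sigma_0&9
\end{array}
\]
We extend these definitions to all of $G$ by the rules
\begin{equation}\label{eq:reflect}
\Sigma(g_*-\bar g)=q-\Sigma(\bar g),\qquad\lev(g_*-\bar g)=18-\lev(\bar g).
\end{equation}

For each class $\bar g$ that is not small, and each $\Lambda$-coset of valleys of
$\Sigma(\bar g)$, we create a \emph{new index} $i$ of class $\bar g$. We let
$\ell_i$ be the valley in this coset whose parameter $x$ lies in $[0,1)^n$. The
set $I$ consists of the arcs and the new indices, so $|I|\le12T+2|G|$. Write
$\chi_i$ for the unit vectors of $\Z^I$, and extend $g$ to $\Z^I$.

The small monomials and the vectors $\chi_i$ of the new indices are called
\emph{basic}. By construction:
\begin{equation}\label{eq:valleys}
\begin{minipage}{0.85\textwidth}
the valleys of $\Sigma(\bar g)$ are the points $\ell(m)+\lambda$ with
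$\lambda\in\Lambda$ and $m$ basic of class $\bar g$, except that $\frac13D_t$
must be added when $m=m_v^+$.
\end{minipage}
\end{equation}

Give each arc level $4$ and each new index the level of its class, which is
$9$, $10$, $14$ or $18$. Extend $\lev$ additively to monomials. A basic monomial
has the level of its class. Every other monomial has level at least $12$. The
difference $h(\ell_i)-H\lev(\chi_i)$ does not depend on $H$, and its absolute
value is at most an absolute constant times $n$. We fix $c_0$ so that it is at
most $H/100$. Then
\begin{equation}\label{eq:height}
|h(\ell(m))-H\lev(m)|\le\tfrac1{400}H\lev(m)\qquad\text{for every monomial }m.
\end{equation}

Finally, put $\hat h(z,y)=h(z+\ell(y))$ and
\begin{equation}\label{eq:LS}
\begin{aligned}
L&=\{(\lambda-\ell(y),\ y):\lambda\in\Lambda,\ y\in\Z^I,\ g(y)=0\},\\
S&=\{(q+\lambda-\ell(y),\ y+\one):\lambda\in\Lambda,\ y\in\Z^I,\ g(y)=g_*\}.
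\end{aligned}
\end{equation}
Since $G$ is finite, $L$ spans $\ker\hat h$. There is exactly one new index $i_*$
of class $g_*$, and $S=p+L$ for $p=(q-\ell_{i_*},\chi_{i_*}+\one)$. Clearly
$\hat h(p)\ge1$. The \emph{generators} of $C$ are the vectors
$(\kappa_i\pm e_i,0)$ and $(0,\chi_i)$. They have norm $1$ and satisfy
$\hat h\ge1$. Hence
\begin{equation}\label{eq:norm}
\|w\|\le\hat h(w)\qquad\text{for all }w\in C.
\end{equation}

\begin{lemma}\label{lem:top}
A monomial of class $g_*$ and level at most $18$ has the form $\chi_i+m'$, where
$i$ is a new index and $m'$ is basic. Its level is exactly $18$.
\end{lemma}

\begin{proof}
If it consisted of arcs, it would have degree at most $4$, contrary to
Lemma~\ref{lem:group}(ii). So it contains a new index $i$. The rest $m'$ has
level at most $9$ and is therefore basic. The classes of $\chi_i$ and $m'$ add up
to $g_*$, so their levels add up to $18$.
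\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:build}]
Let $s=(z,m+\one)\in S$, with $z=q+\lambda-\ell(m)$. If $m$ has a negative entry,
then $\hat\tau(s)\le0$. If $m$ is a monomial of level at least $19$, then
$\tau(z)\le h(z)<0$ by \eqref{eq:height}. Otherwise $m=\chi_i+m'$ as in
Lemma~\ref{lem:top}. By \eqref{eq:reflect} and \eqref{eq:valleys}, the point
$q+\lambda-\ell_i$ is a peak of $\Sigma(g(m'))$, and $\ell(m')$ is a valley of
this surface up to a possible error $\frac13D_t$. The vector $D_t$ lies in the
span of $e_0,e_1,e_2$, so $|a_\epsilon(\frac13D_t)|\le\Delta$. Now
Lemma~\ref{lem:zigzag}(ii) gives $\tau(z)\le\Delta$.

Let $\Delta=0$. We have just verified the first condition in \eqref{eq:cone}. For
the second, write a point of $W$ as $w=(z,y+\bar y)$ with $y\in\Z^I$ and
$\bar y\in[0,1)^I$. Apply Lemma~\ref{lem:zigzag}(i) to the point $z+\ell(y)$ and
the surface $\Sigma(g(y))$. In the first case, $z+\ell(y)-\ell(m)-\lambda\in K$
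for some $\lambda\in\Lambda$ and some monomial $m$ of class $g(y)$. Then
\[
w-(\lambda-\ell(y-m),\ y-m)=(z+\ell(y)-\ell(m)-\lambda,\ m+\bar y)\in C,
\]
so $w\in L+C$. In the second case, $q+\lambda-\ell(m)-z-\ell(y)\in K$ for some
$\lambda\in\Lambda$ and some monomial $m$ of class $g_*-g(y)$. Then
\[
(q+\lambda-\ell(y+m),\ y+m+\one)-w
=(q+\lambda-\ell(m)-z-\ell(y),\ m+\one-\bar y)\in C,
\]
so $w\in S-C$. Lemma~\ref{lem:cone} completes the proof.
\end{proof}

\section{Collinearity is preserved in all nearby covering polytopes}\label{s:rigid}

We keep the notation of Section~\ref{s:build} and introduce a small parameter
$\delta>0$. A quantity is \emph{bounded} if its norm is at most $N^c$, and
\emph{negligible} if its norm is at most $N^c\delta$. A number is
\emph{substantial} if it is at least $N^{-c}$. Here $c$ denotes an absolute
constant, which may change from one use to the next but depends neither on the
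input nor on $\delta$. We write $\approx$ for equality up to a negligible error.
We assume that
\begin{equation}\label{eq:delta}
\Delta\le\delta\le N^{-c_1},
\end{equation}
where the absolute constant $c_1$ is so large that each negligible quantity below
is smaller than each substantial one. Note that the vectors $\ell_i$ and $p$ and
the functionals $\hat h$ and $a_\epsilon$ are bounded.

Let $\cA$ be the set of facet functionals of $C$, namely the $a_\epsilon$ and the
coordinates $y_i$. They all take the value $1$ at $o=(e_0,\one)$. We shrink $C$
slightly:
\[
C_\delta=\cone\{r+\delta o:r\text{ is a generator of }C\},\qquad
Q_\delta=C_\delta\cap\aff(S).
\]
For each node $v$, put
\[
\omega_v=(\ell(m_v^+)-\ell(m_v^-),\ m_v^--m_v^+)\in L.
\]
The first component of $\omega_v$ is $\approx b_v$ by \eqref{eq:step}. The six
vectors $\omega_v$ of an octahedron add up to exactly zero.

Let $P:W\to\R^3$ consist of the three functionals $a_\epsilon$ with
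$\epsilon=(1,1,1,\dots,1)$, $(-1,1,1,\dots,1)$ and $(1,-1,1,\dots,1)$. On the
span of $e_0,e_1,e_2$ it is a fixed invertible integer matrix. So the points
$P\kappa_j$ form a projective copy of the configuration of centers.

\begin{theorem}[Rigidity Theorem]\label{thm:rigid}
Assume \eqref{eq:delta}. Every maximal lattice-free set $B'\subseteq\aff(S)$ that
contains $Q_\delta$ is a polytope. If $B'$ is a covering polytope, then three of
its facet functionals form a map $P'\approx P$ that depends continuously on $B'$.
Moreover, for each index $j$ that occurs in a relation there is a vector
$\kappa_j'\approx P\kappa_j$ such that:
\begin{itemize}
\item[(i)] $P'\omega_v$ is a nonzero multiple of $\kappa'_{j_v}$ for every node
$v$;
\item[(ii)] for every relation $t$, the vectors
$\kappa'_{j_{t1}},\kappa'_{j_{t2}},\kappa'_{j_{t3}}$ are linearly dependent.
\end{itemize}
\end{theorem}

\paragraph{The set $B'$ is close to $C\cap\aff(S)$.} Each facet of $B'$ is defined
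by a nonzero linear functional $a'$ on $W$ that is nonnegative on $B'$, and hence
on $C_\delta$. Since $o\in C_\delta$, we have $a'(o)\ge0$. Equality would make
$a'$ nonnegative on $C$ and zero at an interior point, which is impossible. We
normalize $a'(o)=1$. Let $\cA'$ be the set of these functionals, and let
$C'=\{w:a'(w)\ge0\ \forall a'\in\cA'\}$.

Each $a'\in\cA'$ is at least $-\delta$ on the generators of $C$. For any $w$, the
vector $w-\hat\tau(w)o$ is a nonnegative combination of generators, with
coefficient sum at most $\hat h(w-\hat\tau(w)o)$. Therefore
\begin{equation}\label{eq:lower}
a'(w)\ge\hat\tau(w)-N^c\delta\|w\|\qquad(w\in W,\ a'\in\cA').
\end{equation}

We say that a bounded vector is \emph{deep in} $a\in\cA$ if the value of $a$ on
it is negligible and the values of all other members of $\cA$ are substantial.

\begin{lemma}\label{lem:close}
\begin{itemize}
\item[(i)] If $s\in S$ is deep in $a$, then some $a'\in\cA'$ satisfies
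$a'(s)\le0$ and $a'\approx a$.
\item[(ii)] Every $w\in C'$ satisfies $\|w\|\le2\hat h(w)$ and
$\hat\tau(w)\ge-N^c\delta\,\hat h(w)$. In particular, $B'$ is a polytope and $C'$
is the cone over it.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $B'$ is lattice-free, some $a'$ has $a'(s)\le0$. There is a substantial
$\mu\le1$ such that $\hat\tau(s+\mu w)=a(s+\mu w)$ whenever $\|w\|\le1$. By
\eqref{eq:lower},
\[
\mu a'(w)\ge a'(s+\mu w)\ge\mu a(w)-N^c\delta.
\]
Applying this to $w$ and $-w$ gives $a'\approx a$.

(ii) We first find, for each $a\in\cA$, a point of $S$ that is deep in $a$. The
set $q+\Lambda-\ell_{i_*}$ consists of the peaks of $\Sigma(0)=\Sigma_0$. So $S$
contains $(\frac12\sum_i(\kappa_i+\epsilon_ie_i),\ \chi_{i_*}+\one)$, which is
deep in $a_\epsilon$ by \eqref{eq:a}.

For the coordinate $y_i$, take a basic monomial $m$ of class $g_*+g(\chi_i)$. Its
level is at most $18$. We have $m_i=0$, since otherwise $m-\chi_i$ would
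contradict Lemma~\ref{lem:top}. Put $z=q+\lambda-\ell(m)+\ell_i$, with $\lambda$
chosen so that the last $n$ coordinates of $z$ lie in $[0,1)$. Then $h(z)\ge3H$
by \eqref{eq:height}, so $\tau(z)\ge3H-\frac32n\ge1$. The point
$(z,m-\chi_i+\one)\in S$ is thus deep in $y_i$.

By (i), each $a\in\cA$ is negligibly close to a member of $\cA'$. Hence
$\hat\tau(w)\ge-N^c\delta\|w\|$ for $w\in C'$. This means that
$w+N^c\delta\|w\|o\in C$, and \eqref{eq:norm} gives $\|w\|\le2\hat h(w)$.
\end{proof}

\paragraph{Covering near a zigzag surface.} From now on $B'$ is a covering
polytope, so $W=(L+C')\cup(S-C')$. Fix a node $v$. Let $\bar g=g(m_v^-)$, and let
$\sigma$ parametrize $\Sigma=\Sigma_{j_v,\eta_v}$. We lift the valleys of
$\Sigma$ to $L$ and its peaks to $S$. For a valley $u$, put
\[
\hat u=(u,0)\ \text{ if }u\in\Lambda,\qquad
\hat u=\omega_v+(u-b_v,0)\ \text{ if }u\in b_v+\Lambda.
\]
For a peak $c$, there is a unique new index $i$ of class $g_*-\bar g$ with
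$\ell(m_v^-)+c\in q+\Lambda-\ell_i$. We put
\[
\hat c=(c,\ m_v^-+\chi_i+\one)\in S.
\]
A \emph{test point} is a point $(\sigma(x),\ m_v^-+\bar y)$ such that
$x\in[-1,1]^n$, $\sigma(x)$ is tame and $\bar y\in[\frac14,\frac34]^I$.

\begin{lemma}\label{lem:local}
Each test point $w=(z,m_v^-+\bar y)$ is the center of an open ball $U$ of
substantial radius with
\[
U\subseteq\bigcup_{u\text{ valley below }z}(\hat u+C')\ \cup
\bigcup_{c\text{ peak above }z}(\hat c-C').
\]
\end{lemma}

\begin{proof}
Let $\nu\in L$ be different from the listed points $\hat u$. We can write
\[
w-\nu=(z+\ell(m_v^-)-\ell(m)-\lambda,\ m+\bar y)
\]
with $\lambda\in\Lambda$ and $m\in\Z^I$ of class $\bar g$. If $m$ has a negative
entry, then $\hat\tau(w-\nu)\le-\frac14$. If $m$ is a monomial that is not basic,
its level is at least $12$. Since $|h(z)|\le n/2$ and $m_v^-$ has level $8$, the
first component then has $h\le-1$ by \eqref{eq:height}. If $m$ is basic, then
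$m=m_v^\pm$, so $\nu=\hat u$ for a valley $u$ that is not below $z$. The first
component is then $\approx z-u$, and Lemma~\ref{lem:zigzag}(iii) applies. In all
cases $\hat\tau(w-\nu)\le-\frac1{20}$.

Let $s\in S$ be different from the listed points $\hat c$. We can write
\[
s-w=(q+\lambda-\ell(m)-\ell(m_v^-)-z,\ m+\one-\bar y)
\]
with $m$ of class $g_*-\bar g$. The same three cases give
$\hat\tau(s-w)\le-\frac1{20}$. In the second case we use $18-12-8<0$, and in the
third $s=\hat c$ for a peak $c$ that is not above $z$.

The function $\hat\tau$ has a bounded Lipschitz constant. So for $w'$ in a ball
of substantial radius around $w$, all the values $\hat\tau(w'-\nu)$ and
$\hat\tau(s-w')$ are at most $-\frac1{40}$. The values of $\hat h$ on $w'-\nu$
and $s-w'$ are bounded, because $\hat h$ is constant on $L$ and on $S$. By
Lemma~\ref{lem:close}(ii), none of these vectors lies in $C'$. The claim now
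follows from $W=(L+C')\cup(S-C')$.
\end{proof}

\paragraph{The facets do not split.} A facet of $C$ contains many points of $S$,
and these could lie on different facets of $C'$. We exclude this for the points
that matter. A \emph{tile} at $v$ is a pair of a valley $u=\sigma(x)$ and a peak
$c=\sigma(x')$ above it, with $x,x'\in[-1,1]^n$. Its \emph{type} is the sign
vector $\epsilon$ of $x'-x$. All types occur. Put
$r_\epsilon=\frac1{16}\sum_i(\kappa_i+\epsilon_ie_i)$.

\begin{lemma}\label{lem:split}
For each $\epsilon$ there is a functional $a'_\epsilon\in\cA'$ with
$a'_\epsilon\approx a_\epsilon$ such that $a'_\epsilon(\hat c-\hat u)\le0$ for all
tiles $(u,c)$ of type $\epsilon$ at all nodes. The cone $C'$ agrees with the
halfspace $\{a'_\epsilon\ge0\}$ in a ball of substantial radius around
$(2r_\epsilon,\frac32\one)$.
\end{lemma}

\begin{proof}
Take a tile $(u,c)$ of type $\epsilon$ at $v$, with parameters $x,x'$. We have
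$\hat c-\hat u\approx(c-u,\ m+\chi_i+\one)$, where $m\in\{m_v^+,m_v^-\}$ and $i$
is a new index. All coordinates of $x'-x$ have absolute value at least $\frac18$,
so this point of $S$ is deep in $a_\epsilon$ by \eqref{eq:a}.
Lemma~\ref{lem:close}(i) gives $a'\approx a_\epsilon$ with
$a'(\hat c-\hat u)\le0$.

The vector $m+\chi_i$ has entries $0$ and $1$. So
$\bar y=\frac34\one-\frac12(m+\chi_i)$ has entries $\frac14$ and $\frac34$, and
\[
w_1=(\sigma(x+\tfrac1{16}\epsilon),\ m_v^-+\bar y),\qquad
w_2=(\sigma(x'-\tfrac1{16}\epsilon),\ m_v^-+\one-\bar y)
\]
are test points. For both, the only valley below is $u$ and the only peak above
is $c$. Let $w'$ lie in one of the two balls of Lemma~\ref{lem:local}. Then
$w'-\hat u\in C'$ or $\hat c-w'\in C'$. The values of $a'$ on these two vectors
have a nonpositive sum. So if one of the values is positive, the corresponding
vector is the one that lies in $C'$.

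Hence $C'$ agrees with $\{a'\ge0\}$ in balls of substantial radius around
\[
z_1=w_1-\hat u\approx(r_\epsilon,\ m+\bar y)\qquad\text{and}\qquad
z_2=\hat c-w_2=(r_\epsilon,\ \chi_i+\bar y).
\]
Both $a'(z_1)$ and $a'(z_2)$ are negligible. After moving $z_1$ and $z_2$ by
negligible multiples of $o$, we may assume that they are zero. A point near
$z_1+z_2$ with $a'\ge0$ is a sum $(z_1+d)+(z_2+d)$ with $d$ short and
$a'(d)\ge0$, so it lies in $C'$. As $z_1+z_2\approx(2r_\epsilon,\frac32\one)$,
the cone $C'$ agrees with $\{a'\ge0\}$ in a ball of substantial radius around
this point. The hyperplane $\{a'=0\}$ passes negligibly close to the center, so
this property determines $a'$. The center depends neither on the tile nor on $v$,
and therefore neither does $a'$.
\end{proof}

\paragraph{Saddles.} Equations arise at the points that have two valleys below
them and two peaks above them. Let $P'=(P_0',P_1',P_2')$ be obtained from $P$ by
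replacing each $a_\epsilon$ with $a'_\epsilon$.

\begin{lemma}[Saddle Lemma]\label{lem:saddle}
For $k\in\{1,2\}$ and $j\ge3$ there is a number $\mu_{kj}$ such that
$P'_k(\omega_v)=\mu_{kj}P'_0(\omega_v)$ for all nodes $v$ with $j_v=j$.
\end{lemma}

\begin{proof}
For $\alpha,\beta\in\{0,1\}$, consider the sign vector with
$\epsilon_j=(-1)^\alpha$, $\epsilon_k=(-1)^\beta$ and all other entries $1$.
Write $a_{\alpha\beta}$ and $a'_{\alpha\beta}$ for its functionals, so that
$a'_{00}=P_0'$ and $a'_{01}=P'_k$. The values of $a_{00},a_{10},a_{11}$ on
$(e_0,e_k,e_j)$ are
\[
(1,-1,-\gamma),\qquad(1,-1,\gamma),\qquad(1,1,\gamma'),
\]
where $\gamma=a_{00}(\kappa_j)\ge\frac12$ and $\gamma'=a_{11}(\kappa_j)$. The
determinant has absolute value $4\gamma\ge2$. So $a'_{00},a'_{10},a'_{11}$ are
linearly independent, and the map they form has a bounded right inverse.

Let $j_v=j$. Consider the test point $w=(\sigma(x),m_v^-+\frac12\one)$ with
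\[
x_k=0,\qquad x_j=\theta_v(\tfrac14+\tfrac12\eta_v),\qquad
x_i=\tfrac14\quad(i\ne j,k).
\]
The valleys below $\sigma(x)$ are $0$ and $b_v$, with lifts $0$ and $\omega_v$.
There are two peaks above it, whose $k$-th parameters are $\pm\frac12$. Name the
valleys $u_0,u_1$ and the peaks $c_0,c_1$ so that the tile $(u_\alpha,c_\beta)$
has the type indexed by $\alpha\beta$. Form the $2\times2$ matrix of affine
functions
\[
\Phi_{\alpha\beta}(w')=a'_{\alpha\beta}(w'-\hat u_\alpha).
\]
Row $\alpha$ is nonnegative on $\hat u_\alpha+C'$. Column $\beta$ is nonpositive
on $\hat c_\beta-C'$, because
$a'_{\alpha\beta}(\hat c_\beta-\hat u_\alpha)\le0$. So at each point of the ball
$U$ of Lemma~\ref{lem:local}, the matrix has a nonnegative row or a nonpositive
column. In particular, it never has one of the strict sign patterns
\begin{equation}\label{eq:checker}
\begin{pmatrix}+&-\\-&+\end{pmatrix},\qquad\begin{pmatrix}-&+\\+&-\end{pmatrix}.
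\end{equation}

All four entries are negligible at $w$, by \eqref{eq:a}. Hence the affine space
$Y=\{\Phi_{00}=\Phi_{10}=\Phi_{11}=0\}$ meets $U$. Suppose that $\Phi_{01}$ is
nonzero at some point of $Y\cap U$. An arbitrarily small move gives the other
three entries any signs we like and keeps the sign of $\Phi_{01}$. This produces
a pattern \eqref{eq:checker}, a contradiction. So $\Phi_{01}$ vanishes on
$Y\cap U$, and thus on $Y$. It follows that
\[
\Phi_{01}=\mu\,\Phi_{00}+\mu'\,\Phi_{10}+\mu''\,\Phi_{11}
\]
for some numbers $\mu,\mu',\mu''$. They are determined by the linear parts
$a'_{\alpha\beta}$, so they do not depend on $v$. At the point $\hat u_1$ the
identity reads
$a'_{01}(\hat u_1-\hat u_0)=\mu\,a'_{00}(\hat u_1-\hat u_0)$, and
$\hat u_1-\hat u_0=\pm\omega_v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Lemma~\ref{lem:close} shows that $B'$ is a polytope. By Lemma~\ref{lem:split}, we
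have $P'\approx P$, and each component of $P'$ can be read off from the part of
$C'$ in a fixed ball. So $P'$ depends continuously on $B'$.

Let $\kappa_j'$ be the multiple of $(1,\mu_{1j},\mu_{2j})$ that has the same first
coordinate as $P\kappa_j$. By the Saddle Lemma,
$P'\omega_v=\alpha_v\kappa'_{j_v}$ for some number $\alpha_v$. On the other hand,
\eqref{eq:a} gives
\begin{equation}\label{eq:Pb}
P'\omega_v\approx Pb_v=(\eta_v-\tfrac12\theta_v)\,P\kappa_{j_v}.
\end{equation}
The first coordinates show that $\alpha_v\approx\eta_v-\frac12\theta_v$, a number
of absolute value at least $\frac14$. This proves (i) and
$\kappa_j'\approx P\kappa_j$.

Apply $P'$ to the identity $\sum_v\omega_v=0$ for copy $t$. We obtain a vanishing
combination of $\kappa'_{j_{t1}},\kappa'_{j_{t2}},\kappa'_{j_{t3}}$ with
coefficients $\approx2\eta_{t1},2\eta_{t2},2\eta_{t3}$. The first coefficient is
nonzero, because $\eta_{t1}\ge\frac1{40}$. This proves (ii).
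\end{proof}

\section{Encoding polynomial equations}\label{s:encode}

\paragraph{Elementary systems with a small range.} A \emph{symbol} is a variable
or one of the constants $0,1$. An \emph{elementary system} is a list of equations
$a+b=c$ and $ab=c$ between symbols. Let $F_1,\dots,F_r$ and $Z$ be as in
Theorem~\ref{thm:main}. Let $d\ge1$ bound the degrees, and let $\Gamma\ge1$ bound
the sum of the absolute values of all coefficients. For a positive integer $E$,
we form an elementary system as follows.

First, equations of the form $a+a=c$ force $E$ variables to take the values
$2^{-1},\dots,2^{-E}$. Call the last one $X_0$, and add variables
$X_1,\dots,X_k$. Write each form $X_0^dF_i(X_1/X_0,\dots,X_k/X_0)$ as a
difference of two forms with nonnegative coefficients and no common term.
Evaluate both, with one new variable for each operation. Products of the $X_j$
are built by multiplication, their integer multiples by doubling and adding, and
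the terms are then summed. Finally, equate the two results by an equation
$a+0=c$.

The size of the system is $E$ plus a polynomial in the input. Its real solutions
correspond bijectively to the points $x\in Z$, through $X_j=2^{-E}x_j$. The
solution $\xi(x)$ is a polynomial function of $x$ with rational coefficients.

Let $\xi^0$ be the assignment that gives the first $E$ variables their forced
values and all others the value $0$. It violates each equation by at most
$2^{1-E}$. Since $Z\subseteq[-1,1]^k$, we also have
$\|\xi(x)-\xi^0\|\le\Gamma2^{-E}$ for all $x\in Z$.

\paragraph{Von Staudt's constructions.} Let $\xi$ be any assignment with values in
$[-1,1]$. Consider the vectors $d_1=(1,0,0)$, $d_2=(0,1,0)$, $d_3=(1,1,0)$, and
one vector $p_{ab}=(a,b,1)$ for each ordered pair of symbols. We list the
following three-term combinations:
\begin{align}
&d_3-d_1-d_2,\qquad p_{aa}-p_{00}-a\,d_3&&\text{for all }a,\label{eq:v1}\\
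&p_{ab}-p_{aa}-(b-a)d_2,\qquad p_{ab}-p_{bb}-(a-b)d_1&&\text{for all }a,b,\label{eq:v2}\\
&p_{bc}-p_{0a}-b\,d_3=(0,\ c-a-b,\ 0)&&\text{for each equation }a+b=c,\label{eq:v3}\\
&p_{bc}-b\,p_{1a}-(1-b)p_{00}=(0,\ c-ab,\ 0)&&\text{for each equation }ab=c.\label{eq:v4}
\end{align}
The combinations \eqref{eq:v1} and \eqref{eq:v2} vanish identically. All
coefficients lie in $[-2,2]$, and the first coefficient is always $1$.

Define the linear isomorphism
$J(\alpha,\beta,\gamma)=(\alpha+\beta+3\gamma)e_0+\frac14(\alpha e_1+\beta e_2)$
onto the span of $e_0,e_1,e_2$. Each vector $z$ of our configuration has
$h(Jz)\in[1,5]$, and $Jz/h(Jz)$ is an admissible center. We take these as
$\kappa_3,\dots,\kappa_n$. Each listed combination becomes a relation when the
coefficient of $z$ is multiplied by $h(Jz)/40$. This is an input for
Section~\ref{s:build}, and $\Delta$ is at most the largest violation of an
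equation by $\xi$.

The objects $n,T,G,g,I,H$ and $N$ do not depend on $\xi$. We mark the others with
a superscript $\xi$, which we omit for $\xi=\xi^0$. The vectors $\kappa_j^\xi$,
$\ell_i^\xi$, $p^\xi$ and the functionals $a_\epsilon^\xi$ are rational functions
of $\xi$ over $\Q$, with bounded Lipschitz constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=N^{-c_1}$, where the absolute integer constant $c_1$ is large enough
for Section~\ref{s:rigid} and for the estimates below. Choose the least $E$ with
$2\Gamma2^{-E}\le\delta^2$. Since $N$ grows only polynomially with $E$, both $E$
and $N$ are polynomial in the input. We have $\Delta\le\delta^2$ at $\xi^0$, and
for $x\in Z$ the assignment $\xi(x)$ has values in $[-1,1]$ and satisfies
$\|\xi(x)-\xi^0\|\le\delta^2$.

Compute a basis of $\ker g\subseteq\Z^I$. It gives a basis of each $L^\xi$,
consisting of the vectors $(e_1,0),\dots,(e_n,0)$ and the vectors
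$(-\ell^\xi(y),y)$ for $y$ in the basis of $\ker g$. With $p^\xi$ as origin, it
identifies $(\aff(S^\xi),S^\xi)$ with $(\R^N,\Z^N)$. The identifications for
$\xi^0$ and $\xi$ differ by the linear map $M^\xi:W\to W$ with
\[
M^\xi(\lambda-\ell(y),y)=(\lambda-\ell^\xi(y),y),\qquad M^\xi p=p^\xi.
\]
These formulas hold for all real $y$ and all $\lambda$ in the span of $\Lambda$.
They show that $\|M^\xi-\mathrm{id}\|\le N^c\|\xi-\xi^0\|$.

\emph{The polytope $Q$.} Let $Q\subseteq\R^N$ be the image of $Q_\delta$, built
from $\xi^0$. It is the convex hull of $2n+|I|\le2N$ rational points, which can
be computed in polynomial time. It is full-dimensional, because the span of
$C_\delta$ contains $o$ and hence all generators of $C$. A point of $Q_\delta$ is
a nonnegative combination of the vectors $r+\delta o$. The coefficient sum is
substantial, since $\hat h(p)\ge1$. So $\hat\tau\ge N^{-c}\delta>\Delta$ on
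$Q_\delta$, and $Q\cap\Z^N=\emptyset$ by Theorem~\ref{thm:build}. By
Theorem~\ref{thm:rigid}, all maximal lattice-free sets containing $Q$ are
polytopes.

\emph{The map $\iota$.} Let $x\in Z$ and $\xi=\xi(x)$. All defects vanish at
$\xi$. So the image $\iota(x)$ of $C^\xi\cap\aff(S^\xi)$ in $\R^N$ is a covering
polytope, by Theorem~\ref{thm:build}. Its vertices are rational functions of $x$
over $\Q$ without poles on $Z$. This gives continuity and (i). For each generator
$r$ of $C$ and each facet functional $a^\xi$ of $C^\xi$,
\[
a^\xi(M^\xi(r+\delta o))\ge a(r+\delta o)-N^c\delta^2\ge\delta-N^c\delta^2>0.
\]
Hence $Q\subseteq\intr(\iota(x))$.

\emph{The map $\rho$.} Let $B\in\cC(Q)$, and apply Theorem~\ref{thm:rigid}. View
the vectors $(PJ)^{-1}\kappa_j'$ as points $d_i',p'_{ab}$ of the projective
plane. They have representatives $\approx d_i,p_{ab}$, and each triple in
\eqref{eq:v1}--\eqref{eq:v4} is collinear. The points $d_1,d_2,p_{00},p_{11}$
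form a fixed projective frame. So a unique projective map takes
$d_1',d_2',p'_{00},p'_{11}$ to them, and it has a matrix $\approx\mathrm{id}$.
Apply this map to all the points. The last coordinate of each $p'_{ab}$ remains
nonzero, and we scale it to $1$.

By \eqref{eq:v1}, the point $d_3'$ lies on the lines $d_1d_2$ and $p_{00}p_{11}$,
so it equals $d_3$. Then \eqref{eq:v1} gives $p'_{aa}=(a',a',1)$ for some real
numbers $a'$, with $0'=0$ and $1'=1$. By \eqref{eq:v2}, $p'_{ab}=(a',b',1)$. The
triples in \eqref{eq:v3} and \eqref{eq:v4} now have determinants
$\pm(c'-a'-b')$ and $\pm(c'-a'b')$, and these vanish. So the numbers $a'$ solve
the elementary system. We define $\rho(B)$ to be the corresponding point of $Z$.
It depends continuously on $P'$, and hence on $B$.

The numbers $a'$ are projective invariants of the points $P'\omega_v$, and they
are computed from these points by field operations. Suppose that $B$ has facet
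normals in $\F^N$. Then each component of $P'$ has a positive multiple that maps
$L$ into $\F$. Rescaling the components is a projective map, so all $a'$ lie in
$\F$. This proves (ii).

\emph{The composition.} Let $B=\iota(x)$ and $\xi=\xi(x)$. Up to positive
factors, the facet functionals of $B$ are the maps $a^\xi\circ M^\xi\approx a$
for $a\in\cA$. Distinct members of $\cA$ have distance at least $1$. So
$a'_\epsilon$ is a positive multiple of $a_\epsilon^\xi\circ M^\xi$. We have
$M^\xi\omega_v=\omega_v^\xi$, and the first component of this vector is exactly
$b_v^\xi$. As in \eqref{eq:Pb}, the points $P'\omega_v$ are therefore the images
of the centers $\kappa^\xi_{j_v}$ under one projective map. The procedure above
then returns $\xi$, and $\rho(\iota(x))=x$.
\end{proof}

\section{Application: Irrationality, base sets and hardness}\label{s:app}

\paragraph{Irrational covering polytopes.}

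\begin{corollary}\label{cor:irr}
For every real algebraic number $\alpha$ there are, in some dimension $N$, a
covering polytope $B$ and a rational polytope $Q\subseteq\intr(B)$ with the
following property. If a covering polytope contains $Q$ and has facet normals in
$\F^N$ for a subfield $\F\subseteq\R$, then $\alpha\in\F$. In particular, if
$\alpha\notin\F$, then $B$ is not a limit of covering polytopes with vertices in
$\F^N$.
\end{corollary}

\begin{proof}
After scaling by a rational number we may assume $|\alpha|<1$. Let $F$ be the
minimal polynomial of $\alpha$. Choose rationals $-1\le a<\alpha<b\le1$ such that
$F$ has no other root in $[a,b]$. The equations $F(x_1)=0$ and
$x_2^2=(x_1-a)(b-x_1)$ define a nonempty set $Z\subseteq[-1,1]^2$ on which
$x_1=\alpha$. Clear denominators, apply Theorem~\ref{thm:main}, and take
$B=\iota(x)$ for some $x\in Z$. Every polytope close enough to $B$ contains $Q$.
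\end{proof}

\paragraph{Base sets.} In lattice coordinates, the operations of \cite{BP} act on
covering polytopes as follows. An affine map, applied to both the lattice and the
polytope, amounts to a unimodular transformation and a new choice of $f$. The
coproduct of $B_1$ and $B_2$, for $f_i\in\intr(B_i)$ and $\mu\in(0,1)$, is
\begin{equation}\label{eq:copr}
(f_1,f_2)+\conv\Big(\tfrac{B_1-f_1}{\mu}\times\{0\}\ \cup\
\{0\}\times\tfrac{B_2-f_2}{1-\mu}\Big).
\end{equation}
It is a covering polytope by \cite[Theorem~4.1]{BP}. The third operation takes a
maximal lattice-free polytope that is a limit of covering polytopes. We allow all
Hausdorff limits, which include the limits used in \cite{BP}. The parameters
$f_1,f_2,\mu$ may be arbitrary reals.

\begin{lemma}\label{lem:degree}
For each $d$ there is a number $D$ such that every covering polytope in $\R^d$ is
a limit of covering polytopes given by inequalities whose coefficients are
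algebraic of degree at most $D$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:cone} with $L=\Z^d\times\{0\}$ and $S=\Z^d\times\{1\}$. The
cone $C$ has at most $2^d$ facets. Let $a$ be the vector of their coefficients,
and let it vary in a small neighborhood. The first condition in \eqref{eq:cone}
then involves only finitely many points of $S$. The second says that finitely
many integer translates of $C$ and $-C$ cover a fixed box $[0,1]^d\times[-M,M]$
with $M$ an integer. By Farkas' lemma, the solvability of a system of strict and
weak linear inequalities depends only on the signs of the minors of its augmented
matrix. So \eqref{eq:cone} depends only on the signs of finitely many rational
polynomials in $a$, of degree at most $d+2$.

Among the polynomials that vanish at the given point $a$, choose a basis of their
linear span. Intersect its zero set with a rational box around $a$, so small that
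the other polynomials keep their signs. Every point of the resulting nonempty set
describes a covering polytope. The set is defined over $\Q$, and the number of
variables, the number of polynomials and their degrees are bounded in terms of
$d$. Cylindrical algebraic decomposition \cite[Chapter~11]{BPR} gives a point in
it whose coordinates are algebraic of degree bounded in terms of $d$. Now let the
box shrink.
\end{proof}

\begin{corollary}\label{cor:base}
For every $d$ there is a covering polytope that cannot be obtained, by affine
maps, coproducts and limits, from the covering polytopes of dimension at most $d$
and the rational covering polytopes of all dimensions.
\end{corollary}

\begin{proof}
Choose $D$ as in Lemma~\ref{lem:degree} for all dimensions up to $d$. Let $\F$ be
generated by the real algebraic numbers of degree at most $D$. Let $\mathcal D$
consist of the covering polytopes that are limits of covering polytopes with
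vertices over $\F$. It contains the base set, and it is closed under unimodular
maps and limits. It is also closed under coproducts. Indeed, \eqref{eq:copr} is
continuous in $B_1,B_2,f_1,f_2,\mu$, and it has vertices over $\F$ when these
data are defined over $\F$.

Each element of $\F$ lies in a tower of extensions of degree at most $D$, so its
degree has no prime factor above $D$. Hence $2^{1/p}\notin\F$ for a prime $p>D$.
Corollary~\ref{cor:irr} gives a covering polytope outside $\mathcal D$.
\end{proof}

\paragraph{Recognizing cuts that come from unique liftings.} The class
$\exists\R$ consists of the problems that reduce in polynomial time to the
existential theory of the reals. It contains NP. Schaefer \cite{Sch} proved that
it is $\exists\R$-complete to decide whether a family of quadratic integer
polynomials has a common zero in the unit ball.

\begin{corollary}\label{cor:hard}
The following problem is $\exists\R$-hard when $N$ is part of the input. We are
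given $f\in\Q^N\setminus\Z^N$ and a rational matrix $R$ such that
$\sum_is_i\ge1$ is valid for $\{s\ge0:f+Rs\in\Z^N\}$. Decide whether some minimal
cut-generating function $\psi$ with a unique minimal lifting satisfies
$\psi(r_i)\le1$ for all columns $r_i$ of $R$.
\end{corollary}

\begin{proof}
To a family of quadratic equations in $x_1,\dots,x_k$, add a variable $x_0$ and
the equation $x_0^2+\dots+x_k^2=1$. Theorem~\ref{thm:main} gives
$Q=\conv\{q_1,\dots,q_l\}$. Let $f$ be the average of the $q_i$, and let
$r_i=q_i-f$. The inequality is valid, because $Q\cap\Z^N=\emptyset$. The function
$\psi$ of a maximal lattice-free set $B$ satisfies $\psi(r_i)\le1$ for all $i$
exactly when $Q\subseteq B$. So the answer is yes if and only if
$\cC(Q)\ne\emptyset$, which holds if and only if the family has a zero in the
unit ball.
\end{proof}

\begin{remark}
Question~6.1 of \cite{BP} asks which numbers $k$ with $2\le k\le2^N$ are facet
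numbers of maximal lattice-free sets in $\R^N$ with the covering property.
Lemma~\ref{lem:cone} shows that all of them are. Let $(C,L,S)$ satisfy
\eqref{eq:cone}, let $\kappa\in C\setminus\{0\}$, and put
\[
C^+=\{(w,x):w-|x|\kappa\in C\},\qquad L^+=L\times\Z,\qquad
S^+=(S+\tfrac12\kappa)\times(\tfrac12+\Z).
\]
The first condition in \eqref{eq:cone} is inherited because $|x|\ge\frac12$ on
$S^+$. The second follows at $(w,x)$ from the old condition at
$w-\dist(x,\Z)\kappa$. A facet of $C$ gives one facet of $C^+$ if it contains
$\kappa$, and two otherwise. Taking $\kappa$ in the interior of $C$, or in the
relative interior of a facet, turns $k$ facets into $2k$ or $2k-1$. Starting from
an interval, we obtain every $k$ with $2^{N-1}<k\le2^N$. Cylinders over examples
of lower dimension give the remaining values.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AAM} M.~Abrahamsen, A.~Adamaszek and T.~Miltzow. The art gallery problem
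is $\exists\R$-complete. \emph{J. ACM} 69 (2022), Article 4.

\bibitem{AB} G.~Averkov and A.~Basu. Lifting properties of maximal lattice-free
polyhedra. \emph{Math. Program.} 154 (2015), 81--111.

\bibitem{BCCCZ} A.~Basu, M.~Camp\^elo, M.~Conforti, G.~Cornu\'ejols and
G.~Zambelli. Unique lifting of integer variables in minimal inequalities.
\emph{Math. Program.} 141 (2013), 561--576.

\bibitem{BCD} A.~Basu, M.~Conforti and M.~Di~Summa. A geometric approach to
cut-generating functions. \emph{Math. Program.} 151 (2015), 153--189.

\bibitem{BCK} A.~Basu, G.~Cornu\'ejols and M.~K\"oppe. Unique minimal liftings
for simplicial polytopes. \emph{Math. Oper. Res.} 37 (2012), 346--355.

\bibitem{BDP} A.~Basu, S.~S.~Dey and J.~Paat. Nonunique lifting of integer
variables in minimal inequalities. \emph{SIAM J. Discrete Math.} 33 (2019),
755--783.

\bibitem{BP} A.~Basu and J.~Paat. Operations that preserve the covering property
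of the lifting region. \emph{SIAM J. Optim.} 25 (2015), 2313--2333.
arXiv:1410.1571.

\bibitem{BS} A.~Basu and S.~Sankaranarayanan. Can cut-generating functions be
good and efficient? \emph{SIAM J. Optim.} 29 (2019), 1190--1210.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy. \emph{Algorithms in Real
Algebraic Geometry}, 2nd edition. Springer, 2006.

\bibitem{DW} S.~S.~Dey and L.~A.~Wolsey. Two row mixed-integer cuts via lifting.
\emph{Math. Program.} 124 (2010), 143--174.

\bibitem{GJ} R.~E.~Gomory and E.~L.~Johnson. Some continuous functions related to
corner polyhedra. \emph{Math. Program.} 3 (1972), 23--85.

\bibitem{Mnev} N.~E.~Mn\"ev. The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties. In
\emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346,
Springer, 1988, 527--543.

\bibitem{RG} J.~Richter-Gebert. \emph{Realization Spaces of Polytopes}. Lecture
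Notes in Math. 1643, Springer, 1996.

\bibitem{RGS} J.~C.~Rosales and P.~A.~Garc\'ia-S\'anchez. Every numerical
semigroup is one half of a symmetric numerical semigroup. \emph{Proc. Amer. Math.
Soc.} 136 (2008), 475--477.

\bibitem{Sch} M.~Schaefer. Realizability of graphs and linkages. In \emph{Thirty
Essays on Geometric Graph Theory}, Springer, 2013, 461--482.

\end{thebibliography}

\end{document}
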